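# Approximating smooth functions by sigmoid networks of arbitrary topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation rates for deep neural networks (DNNs) are usually proved for a topology that suits the proof: a shallow network, a fully connected one, or a specially designed sparse one. We show that for the sigmoid activation function no such design is needed. Let $G$ be any feedforward graph with $W$ edges in which every non-input node reads all $d$ inputs or has at least $3d+2$ predecessors. Then DNNs on $G$ approximate $p$-smooth functions with an error of order $(W/\log^3W)^{-p/d}$, whatever the depth and the wiring. The weights depend continuously on the target, and under this requirement the rate is optimal for every $G$ up to the logarithm. For bounded depth, $d$ predecessors suffice and the logarithm disappears. In that case the weights can also be chosen of polynomial size, at the cost of logarithmic factors. Finally, $d+1$ is the exact number of predecessors that makes every growing sequence of topologies a universal approximator.

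## 1 Introduction

A basic question about DNNs is which network topology guarantees a prescribed accuracy. For functions of $d$ variables with smoothness $p$, the benchmark is an error of order $W^{-p/d}$ with $W$ weights. No method whose parameters depend continuously on the target can do better [4].

For sigmoidal activation functions this rate has been established one topology at a time. Mhaskar [14] proved it for one hidden layer. Bauer and Kohler [1] proved it for a particular sparsely connected network, see also [3]. Langer [9] asked whether this special wiring can be avoided. Adapting the ReLU construction of [8], she obtained the rate for fully connected networks with fixed depth, equal widths and polynomially bounded weights. Liu, Wang, Wu and Zhang [11] extended this to other smooth activation functions and to a depth independent of $p$ and $d$. Sharp results for fully connected ReLU networks are given in [15]. Deep narrow networks are known to be universal once their width slightly exceeds $d$ [5, 7].

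In all these results the graph has a special form or is chosen in the proof. This is also true of the theory of sparse networks in [2], where the positions of the nonzero weights may depend on the target. The results for unequal widths in [12, 18] concern interpolation of finitely many points by fully connected networks. We know of no approximation rate for an arbitrary prescribed graph, such as a pruning mask or a hardware layout. The usual technique of building subnetworks and running them in parallel does not apply, because a given graph need not contain these subnetworks.

In this article we show that a local condition on the number of predecessors is enough. Under this condition the number of edges alone determines the approximation rate up to a logarithmic factor. We work on $Q=[-1,1]^d$ with the following standard function class.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. The class $\mathcal C_p$ consists of the restrictions to $Q$ of all $f\in C^q(\mathbb R^d)$ whose partial derivatives of order at most $q$ are bounded by $1$ and whose partial derivatives of order $q$ are $s$-Hölder continuous with constant $1$.

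**Definition 2.** A *topology* $G$ is a finite directed acyclic graph whose nodes are $d$ *inputs* without predecessors, one *output* $o$ without successors, and $N\ge1$ *neurons*, each with at least one successor. It has $W$ edges. Its *depth* $L$ is the largest number of neurons on a path. A node is *direct* if all $d$ inputs are among its predecessors. We say that $G$ has *fan-in* $k$ if every non-input node is direct or has at least $k$ predecessors.

Let $\sigma(z)=1/(1+e^{-z})$. A network on $G$ assigns $h_j=x^{(j)}$ to the $j$-th input and computes
$$h_v=\sigma\Big(\theta_v+\sum_{u\to v}\theta_{uv}h_u\Big)\quad(v\text{ a neuron}),\qquad f_\theta=\theta_o+\sum_{u\to o}\theta_{uo}h_u .$$
The weight vector $\theta$ has $W+N+1\le2W+1$ entries. We study
$$E(G)=\inf_\Theta\ \sup_{f\in\mathcal C_p}\|f-f_{\Theta(f)}\|_{\infty,Q},$$
where $\Theta$ ranges over all maps from $\mathcal C_p$ to weight vectors that are continuous for the supremum norm.

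### 1.1 Notation

$\mathcal P_n$ is the space of polynomials in $x\in\mathbb R^d$ of total degree at most $n$. The homogeneous polynomials of degree $k$ form a space of dimension $d_k\le(k+1)^{d-1}$, which is spanned by $k$-th powers of linear forms. The letter $c$, with or without an index, denotes positive constants that depend only on $d$ and $p$ unless stated otherwise. The *level* of a neuron is the largest number of neurons on a path ending in it. Edges of rooted trees point from child to parent.

### 1.2 Outline

Section 2 states the results. Section 3 shows how single nodes, chains and trees approximate polynomials. Section 4 proves Theorem 1. Theorems 2 and 3 are proved in the Supplement.

## 2 Main result

**Theorem 1.** *Every topology $G$ with fan-in $3d+2$ satisfies*
$$c_1W^{-p/d}\le E(G)\le c_2\Big(\frac{W}{\log^3W}\Big)^{-p/d}.$$
*Moreover, if $(n+1)^d\le c_3W/\log^3W$, then every polynomial in $\mathcal P_n$ is a uniform limit on $Q$ of networks on $G$.*

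The constants do not depend on the depth or on any other feature of $G$. The lower bound is the classical one from [4]. The next theorem deals with smaller fan-in and removes the logarithm in two cases.

**Theorem 2.**

*a) If $G$ has fan-in $d$, then $E(G)\le c\,(W/L)^{-p/d}$.*

*b) If $G$ has fan-in $d+1$, then $E(G)\le c\,L^{-p/d}$, and hence $E(G)\le c\,W^{-p/(2d)}$.*

*c) If $G$ is fully connected, with any depth and any widths $k_1,\dots,k_L\ge d+1$, then $E(G)\le c\,W^{-p/d}$.*

The proofs of these theorems use very large weights. For bounded depth we can keep the weights polynomial, as in [9]. The lower bound then needs no continuity assumption.

**Theorem 3.** *For each $L_0\in\mathbb N$ there are $\kappa,c_4,c_5>0$, depending only on $d,p,L_0$, such that every topology with fan-in $d$, depth at most $L_0$ and sufficiently large $W$ satisfies*
$$c_4(W\log W)^{-p/d}\le\sup_{f\in\mathcal C_p}\ \inf_{\|\theta\|_\infty\le W^\kappa}\|f-f_\theta\|_{\infty,Q}\le c_5\Big(\frac{W}{\log^{2d+2}W}\Big)^{-p/d}.$$

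**Remark 1.** By Theorem 2 b), every sequence of topologies with fan-in $d+1$ and $W\to\infty$ approximates all continuous functions on $Q$. Fan-in $d$ is not enough, cf. [6]. Indeed, a fully connected network of width $d$ with generic weights has no critical point. Hence every network of this shape takes its maximum over $Q$ on the boundary and stays away from a bump function, regardless of the depth.

**Remark 2.** Theorems 1 and 2 use the sigmoid only through Lemma 1, which holds equally for tanh, softplus and GELU. They fail for ReLU: for $d=1$, one hidden layer cannot approximate $x^2$ faster than $W^{-2}$.

**Remark 3.** Without continuity, some deep topologies beat the rate $W^{-p/d}$ [20, 21]. We do not know whether the logarithm in Theorem 1 is needed, or whether that theorem already holds for fan-in $d+1$.

## 3 Approximating polynomials by simple networks

### 3.1 Some limit operations

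To obtain continuous weights we carry a parameter $\xi$ from an arbitrary compact metric space $\Xi$ through all constructions. *Functions* are continuous functions on $\Xi\times Q$. Weights, and the coefficients of polynomials in $\mathcal P_n$, are continuous functions on $\Xi$. The degrees obtained below do not depend on $\Xi$.

A class of networks *attains* a function if the function is a uniform limit of members of the class. It attains a set if it attains every element. The output of a network depends continuously on the outputs of its subnetworks, so we may replace a subnetwork by any function that it attains.

**Lemma 1.** *The networks on $G$ attain every network on $G$ in which each neuron applies a map $z\mapsto\alpha z+\beta$ or $z\mapsto\alpha e^z+\beta$ instead of $\sigma$.*

**Proof of Lemma 1.** As $t\to\infty$, we have $4t(\sigma(z/t)-1/2)\to z$ and $e^t\sigma(z-t)\to e^z$ uniformly on compact sets. The inner affine maps are absorbed by the weights of the neuron, and the outer ones by the weights of its successors. ∎

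We use such neurons from now on, and we say briefly that $G$ attains a function.

### 3.2 Approximation of polynomials by a single node

As in linear network coding [10], we attach a generic linear form $\ell_u(x)$ to every neuron $u$. For the inputs we set $\ell_j(x)=x^{(j)}$. Almost every choice has the following properties.

* (G1) Any $d$ of the forms are linearly independent.
* (G2) For every $k\geq1$, the powers $\ell_u^k$ of any $d_k$ neurons are linearly independent.

The next lemma shows that a node can extract polynomials from predecessors that are all almost linear. The constants in $O(\cdot)$ do not depend on the parameters $\tau_i$.

**Lemma 2.** *Let $R\ge M\ge1$ and $r\ge(M+1)^d$. Let $\tau_1,\dots,\tau_r\in(0,1)$ satisfy $\tau_i\le\tau_{i+1}^R$, and let $u_1,\dots,u_r$ be distinct neurons with*
$$h_{u_i}=\frac{\exp(\tau_i\ell_{u_i})-1}{\tau_i}+O(\tau_i^R).$$
*Then for each $P\in\mathcal P_M$ some affine combination of the $h_{u_i}$, with coefficients linear in $P$, equals $P+O(\tau_r)$.*

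**Proof of Lemma 2.** Assign degree $1$ to the first $d_1$ neurons, degree $2$ to the next $d_2$, and so on up to degree $M$. We show by induction on $i$ that, if $u_i$ has degree $k$, then $\ell_{u_i}^k+O(\tau_i)$ is an affine combination of $h_{u_1},\dots,h_{u_i}$.

The polynomial $S=\sum_{1\le j<k}\tau_i^{j-1}\ell_{u_i}^j/j!$ has bounded coefficients and degree less than $k$. By (G2) and induction, the earlier neurons provide it with error $O(\tau_i^R)$. Since $R\ge k$,
$$k!\,\tau_i^{1-k}\big(h_{u_i}-S+O(\tau_i^R)\big)=\ell_{u_i}^k+O(\tau_i).$$
This completes the induction. By (G2), these powers and the constants span $\mathcal P_M$. ∎

### 3.3 Approximation of polynomials along a chain

**Lemma 3.** *Let $M,r\in\mathbb N$. There is an integer $n\ge Mr^{1/d}/(8d)$ with the following property. For any function $y$, consider the recursions*
$$z_1=P_1+\gamma_0y,\qquad z_{i+1}=P_{i+1}+\gamma_i\varphi_i(z_i),$$
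*with $P_i\in\mathcal P_M$, $\gamma_i\in\mathbb R$ and $\varphi_i\in\{\mathrm{id},\exp\}$. Then the functions $z_r$ attain $y+\mathcal P_n$.*

**Proof of Lemma 3.** Let $\mathcal Z_i$ be the set attained by $z_i$. It is closed, invariant under multiplication by real numbers, and contained in $\mathcal Z_{i+1}$. Put $m=\max\{1,\lfloor M/d\rfloor\}$. Let $\nu=1$ if $m=1$, and $\nu=d$ otherwise. Then $\nu m\le M$, so $y+\mathcal P_{\nu m}\subset\mathcal Z_1$.

*Step 1: One node.* For $g\in\mathcal P_m$ and $\psi\in\mathcal P_{\nu m}$ write, for small $t$,
$$\log(1+tg+t^\nu\psi)=\sum_{j\ge1}t^jR_j(g,\psi),\qquad R_j(g,\psi)\in\mathcal P_{jm}.$$
For $k>\nu$, $\gamma\ne0$ and any function $Y$ we claim that
$$Y+\mathcal P_{(k-1)m}\subset\mathcal Z_i\quad\Longrightarrow\quad Y+\gamma R_k(g,\psi)+\mathcal P_{(k-1)m}\subset\mathcal Z_{i+1}.\tag{1}$$
Let $P\in\mathcal P_{(k-1)m}$. By the assumption and the scaling invariance, $\mathcal Z_i$ contains
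$$z=\sum_{j<k}t^jR_j-t^k(Y+P)/\gamma .$$
This function satisfies
$$e^z=1+tg+t^\nu\psi-t^k\big(R_k+(Y+P)/\gamma\big)+O(t^{k+1}).\tag{2}$$
The function $\gamma t^{-k}(1+tg+t^\nu\psi-e^z)$ lies in $\mathcal Z_{i+1}$ and tends to $Y+\gamma R_k+P$ as $t\to0$. This proves (1).

*Step 2: Two nodes.* Differentiating the logarithm gives
$$R_k(g,\delta\psi)-R_k(g,0)=\delta(-g)^{k-\nu}\psi+O(\delta^2).$$
Apply (1) twice, with $\gamma=\pm1/\delta$, and let $\delta\to0$. Under the assumption of (1) we obtain
$$Y+(-g)^{k-\nu}\psi+\mathcal P_{(k-1)m}\subset\mathcal Z_{i+2}.$$

*Step 3: Raising the degree.* We split exponents into small and large steps, as in [16]. Let $X=((x^{(1)})^m,\dots,(x^{(d)})^m)$. A monomial $x^\alpha$ with $(k-1)m<|\alpha|\le km$ satisfies $\sum_j\lfloor\alpha_j/m\rfloor\ge k-\nu$. It is therefore the product of a monomial of degree $k-\nu$ in $X$ and an element of $\mathcal P_{\nu m}$.

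Choose $d_{k-\nu}\le k^{d-1}$ linear forms $g_l$ in $X$ whose $(k-\nu)$-th powers span the forms of that degree in $X$. Modulo $\mathcal P_{(k-1)m}$, every $P\in\mathcal P_{km}$ equals $\sum_l(-g_l)^{k-\nu}\psi_l$, with $\psi_l\in\mathcal P_{\nu m}$ depending linearly on $P$. By Step 2, at most $2k^{d-1}$ further nodes lead from $y+\mathcal P_{(k-1)m}$ to $y+\mathcal P_{km}$.

Hence $y+\mathcal P_{km}\subset\mathcal Z_r$ for $k=\max\{1,\lfloor(r/2)^{1/d}\rfloor\}$. Since $k\ge r^{1/d}/4$ and $m\ge M/(2d)$, we can take $n=km$. ∎

### 3.4 Approximation of polynomials on a tree

Let $T$ be a tree with root $o$, let each node have a *degree bound* $n_v\in\mathbb N$, and let $B$ be a set of non-root nodes. A *tree network* computes
$$z_v=P_v+\sum_{u\text{ child of }v}\gamma_uy_u,\qquad P_v\in\mathcal P_{n_v},\quad\gamma_u\in\mathbb R.\tag{3}$$
Here $y_v=z_v$, except that a node in $B$ may use $y_v=e^{z_v}$ instead. The output is $z_o$.

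**Lemma 4.** *Let $B$ consist of all non-root nodes. The tree networks attain $\mathcal P_n$ for some $n$ satisfying*

*a) $(n+1)^d\ge c\sum_{v\in B}n_v^d$, if no node in $B$ has exactly one child;*

*b) $(n+1)^d\ge c\,|B|\,M^d$, if $T$ is arbitrary and $n_v\ge M$ for all $v\in B$.*

The proof linearizes by cancelling copies of a neuron against each other, an idea also used in [13]. It then lets frequencies merge, as nodes do in Hermite interpolation.

**Proof of Lemma 4.** a) Suppose that the root has a single child $v$. If $n_v^d$ is at least half of the sum, we use $P_v$ alone. Otherwise we take $v$ as the new root. So we may assume that no node has exactly one child.

*Step 1: Exponential sums.* Split the children of each node into groups of size two or three. For each group $\Gamma$ choose $a_\Gamma\in\mathbb R^d$ and nonzero numbers $\beta_u$, $u\in\Gamma$, with sum zero. Given $P_v\in\mathcal P_{n_v}$, define
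$$Z_v=P_v+\sum_{\Gamma\text{ group of children of }v}e^{a_\Gamma\cdot x}\sum_{u\in\Gamma}\beta_uZ_u .$$
Then $z_v$ attains every real multiple of $Z_v$ plus any affine function. This follows by induction from the leaves, because
$$\frac1\delta\sum_{u\in\Gamma}\beta_u\exp(a_\Gamma\cdot x+\delta Z_u)\to e^{a_\Gamma\cdot x}\sum_{u\in\Gamma}\beta_uZ_u\qquad(\delta\to0).$$
Expanding $Z_o$ shows that the space $\sum_\Gamma e^{b_\Gamma\cdot x}\mathcal P_{n_\Gamma}$ is attained. Here $n_\Gamma=\max_{u\in\Gamma}n_u$, and $b_\Gamma$ is the sum of the vectors $a$ of the groups on the way from $\Gamma$ to the root, including $\Gamma$. The $b_\Gamma$ can be prescribed arbitrarily.

*Step 2: Merging frequencies.* Let $\mathcal Q_s$ be the polynomials of degree less than $s$ in each variable. Call a list $(s_i)$ *good* if $\sum_ie^{b_i\cdot x}\mathcal Q_{s_i}$ is attained for all choices of the $b_i$. Let $s_\Gamma$ be the largest power of two with $d(s_\Gamma-1)\le n_\Gamma$. Then $s_\Gamma>n_\Gamma/(2d)$, and the list $(s_\Gamma)$ is good.

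A list stays good if $2^d$ entries equal to $s$ are replaced by one entry $2s$. To see this, let $j<2s$ and $D=d/dt$. The solution of $D^s(D-\varepsilon)^su=0$ with the same initial values as $t^j$ tends to $t^j$ as $\varepsilon\to0$. It has the form $u_0(t)+e^{\varepsilon t}u_1(t)$ with polynomials $u_0,u_1$ of degree less than $s$. Taking products, we obtain each monomial of $\mathcal Q_{2s}$ as a limit of elements of $\sum_{\iota\in\{0,1\}^d}e^{\varepsilon\iota\cdot x}\mathcal Q_s$.

Repeat this replacement until every value occurs fewer than $2^d$ times. The sum $\sum_is_i^d$ does not change, and the largest final entry $S$ satisfies
$$\sum_\Gamma s_\Gamma^d\le(2^d-1)\sum_{j\ge0}(2^{-j}S)^d=2^dS^d.$$
Since $\mathcal P_{S-1}\subset\mathcal Q_S$, this proves a).

b) Partition $B$ into maximal chains in which each node is the only child of the next. By Lemma 3, a chain of length $r$ can take the place of a single node with degree bound at least $Mr^{1/d}/(8d)$. Contract all chains and apply a). ∎

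## 4 Proof of the main result

### 4.1 Idea of the proof of Theorem 1

In an arbitrary graph we cannot reserve some neurons for passing on the input and others for passing on intermediate results, since the same neurons may be needed for both. We therefore let a typical neuron $u$ send
$$\ell_u(x)+\tau_uy_u(x),$$
where $y_u$ is an intermediate result and $\tau_u$ is tiny. Any $d$ such messages determine $x$ approximately. If the amplitudes $\tau_u$ are suitably ordered, a successor can also cancel $\ell_u$ and read off $y_u$.

Two sets of neurons behave differently. Neurons in a set $A$ carry no intermediate result and instead supply polynomials through Lemma 2. This is how the edges of $G$ become free coefficients. Neurons in a set $B$ apply the exponential function as in Lemma 4, and they no longer pass on $x$. The proof has four key steps:

1. Simulate a tree network inside $G$.
2. Choose $B$ without cutting any node off from the input.
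3. Choose $A$ without cutting too much of the tree off from the output.
4. Count the coefficients and approximate $f$ by a polynomial.

### 4.2 Key step 1: Simulating a tree network inside $G$

Number the nodes topologically, and let $\pi(u)$ be the successor of the neuron $u$ with the smallest number. The sets $F_w=\pi^{-1}(w)$ are called *families*. Now order the nodes afresh: first the inputs, then the families $F_w$ by increasing number of $w$, each in any internal order, and finally $o$. Words such as "first" and "precedes" refer to this new order. It has two properties.

* If $u\to w$ is an edge between neurons, then the whole family of $u$ precedes the whole family of $w$. Indeed, $\pi(u)\le w<\pi(w)$ in the original numbering.
* $F_w$ consists of the last predecessors of $w$. Indeed, every other neuron $u\to w$ has $\pi(u)<w$.

A set $B$ of neurons is *admissible* if every non-input node is direct or has at least $d+1$ predecessors outside $B$. Given $B$, an edge $u\to w$ leaving a neuron is *usable* if at least one of the following holds:

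1. $u\in B$;
2. $w=\pi(u)$;
3. at least $2d$ predecessors of $w$ outside $B$ precede $u$.

Every neuron has a usable outgoing edge, and at most $2d$ edges from neurons into a given node are not usable.

For a set $A$ of neurons, let $a(v)$ be the number of predecessors of $v$ in $A$. Let $n_v$ be the largest $M\in\mathbb N$ such that $M=1$ or $(M+1)^d\le a(v)$. Then
$$\max\{1,a(v)\}\le(3n_v)^d.\tag{4}$$

**Lemma 5.** *Let $B$ be admissible. Let $T$ be a tree in $G$ with root $o$ whose other nodes are neurons and whose edges are usable. Let $A$ be a set of neurons disjoint from $B$ and from $T$. Then $G$ attains every tree network on $T$ with the degree bounds $n_v$ and with exponential nodes in $B\cap T$.*

**Proof of Lemma 5.** Fix such a tree network, and set $y_u=0$ for $u\notin T$.

*Step 1: Amplitudes.* Let $w$ be a non-input node. If $w$ is direct, let $S_w$ be the set of inputs. Otherwise let $S_w$ consist of its first $d+1$ predecessors outside $B$. Let $C_w$ be the set of children of $w$ in $T$ that belong to $S_w$. Their edges to $w$ can only be usable by rule 2, so $C_w\subset F_w$.

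If $C_w\neq\emptyset$, the last element of $S_w$ also lies in $F_w$. Move the members of $C_w$ to this position, behind all other members of $S_w$, and treat them as a single item. Every other neuron is an item by itself. Number the items $1,\dots,J$ in the resulting order. With $R=N+2$ and $\tau\in(0,1)$, put
$$\tau_u=\tau^{R^{J-j}}\quad\text{for $u$ in item $j$},$$
and put $\tau_u=0$ for inputs. Write $u'\ll u$ if $\tau_{u'}\le\tau_u^R$. Then:

* (i) If $u\to w$ and $w$ is a neuron, then $u\ll w$.
* (ii) If $u\in C_w$ and $u'\in S_w\setminus C_w$, then $u'\ll u$.
* (iii) If $u\notin B\cup C_w$ is a child of $w$, then $w$ has $d$ predecessors $u'\notin B$ with $u'\ll u$.

Statement (i) holds because nodes were moved only within their families, and (ii) holds by construction. In (iii), the node $u$ belongs to none of the sets $C_{w'}$, since it has only one parent. If $w=\pi(u)$, then $u$ follows all of $S_w$, both before and after the move. Otherwise rule 3 applies. Nodes can have overtaken $u$ only if $u\in S_{\pi(u)}$, and then they belong to $S_{\pi(u)}\setminus\{u\}$. So at most $d$ of the $2d$ nodes from rule 3 have overtaken $u$. This proves (iii).

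*Step 2: Messages.* If $C_w\ne\emptyset$, then by (G1) there is a relation $\sum_{u\in S_w}\kappa_{uw}\ell_u=0$ with all $\kappa_{uw}\ne0$. Put $\lambda_u=\gamma_u/\kappa_{uw}$ for $u\in C_w$, and $\lambda_u=1$ for neurons in none of the sets $C_w$. We construct weights such that, as $\tau\to0$,
$$h_u=O(\tau_u^R)+\begin{cases}y_u,&u\in B,\\ (\exp(\tau_u\ell_u)-1)/\tau_u,&u\in A,\\ \ell_u+\tau_u\lambda_uy_u,&\text{otherwise.}\end{cases}\tag{5}$$

Assume (5) for the neurons among the predecessors of a node $w$, and let $\rho=\max_{u\to w}\tau_u$. Every predecessor outside $B$ satisfies $h_u=\ell_u+O(\tau_u)$. Affine combinations of the predecessors therefore give each of the following with error $O(\rho)$.

* Any affine function of $x$, by (G1).
* Any polynomial in $\mathcal P_{n_w}$, by the previous point or by Lemma 2.
* The function $y_u$ of a child $u\in B$, directly from (5).
* The function $y_u$ of a child $u\notin B\cup C_w$. The $d$ nodes from (iii) give $\ell_u+O(\tau_u^R)$. We subtract this from $h_u$ and divide by $\tau_u$.
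* The sum $\sum_{u\in C_w}\gamma_uy_u$. If $\tau'$ is the common amplitude of $C_w$, then by (ii)
$$\frac1{\tau'}\sum_{u\in S_w}\kappa_{uw}h_u=\sum_{u\in C_w}\gamma_uy_u+O\big((\tau')^{R-1}\big).$$

So $w$ can form $\ell_w$ and, if $w\in T$, also $z_w$ from (3), both with error $O(\rho)$. If $w$ is a neuron, then $\rho\le\tau_w^R$ by (i), and one linear or exponential neuron produces (5). The output receives $z_o+O(\tau)$. All weights are continuous in $\xi$, and letting $\tau\to0$ completes the proof. ∎

### 4.3 Key step 2: Choosing the set $B$

A neuron with many incoming edges may be needed by so many successors that it cannot be placed in $B$. We let such a neuron hand its polynomial along a private path to another neuron. Put $\Lambda=\log_2N+3$.

**Lemma 6.** *Let $G$ have fan-in $3d+2$. There are an admissible set $B$, a set $H$ of neurons, and pairwise node-disjoint paths $\Pi_v$, $v\in H$, with the following properties. The path $\Pi_v$ starts at $v$, consists of usable edges, and may have length zero. The set $B$ is the set of end points of these paths. If $E'$ is the set of edges into $H$ from neurons on none of the paths, then*
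$$|H|+|E'|\ge c\,W/\Lambda .$$

**Proof of Lemma 6.** Put $k=d+2$. For a non-input node that is not direct, call its first $2d$ predecessors its *head* and its last $k$ predecessors its *tail*. These sets are disjoint, and the tail consists of neurons. Call a neuron *busy* if it lies in the tails of at least $2k$ neurons.

*Step 1: Random paths.* From every neuron $v$ start an independent random path $\Pi_v$. At a busy neuron $u$, it moves to a uniformly chosen neuron whose tail contains $u$. It stops at the first neuron that is not busy.

Each neuron can be entered from at most $k$ neurons, and from each with probability at most $1/(2k)$. By induction, the expected number of paths that are at a given neuron after exactly $j$ steps is at most $2^{-j}$. Consequently, for every node $w$ and every neuron $v$,
$$\sum_{v'}\mathbf P(w\in\Pi_{v'})\le2,\qquad \mathbf E|\Pi_v|\le\sum_{j\ge0}\min\{1,N2^{-j}\}\le\Lambda,\tag{6}$$
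where $|\Pi_v|$ counts nodes.

*Step 2: Thinning.* Let $D_v$ consist of the nodes of $\Pi_v$ and the heads of those nodes other than $v$. Then $\mathbf E|D_v|\le(2d+1)\Lambda$. Mark each neuron independently with probability
$$\varrho=\frac1{4((2d+1)\Lambda+1)}.$$
Call $v$ *successful* if it is marked and no path of another marked neuron meets $D_v$.

Let $u\to v$ be an edge between neurons. By acyclicity, $u\notin\Pi_v$. Condition on $\Pi_v$ and apply (6) to each node of $D_v\cup\{u\}$. This shows that, with probability at least
$$\varrho\big(1-2\varrho(\mathbf E|D_v|+1)\big)\ge\varrho/2,$$
the neuron $v$ is successful and $u$ lies on no path of a marked neuron. In the same way, every neuron is successful with probability at least $\varrho/2$.

*Step 3: Colouring.* A neuron that is not busy lies in at most $2k$ tails, including that of the output. These neurons can therefore be coloured greedily with $2k^2$ colours so that no tail contains two of the same colour. Choose a colour uniformly at random. Let $H$ be the set of successful neurons whose paths end in this colour, and let $B$ be the set of their end points.

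Each tail contains at most one element of $B$, so $B$ is admissible. The paths $\Pi_v$, $v\in H$, are disjoint by the definition of success. If $u\to w$ is an edge of $\Pi_v$, then the head of $w$ contains no end point of another of these paths. By acyclicity it does not contain the end point of $\Pi_v$ either. The edge is thus usable by rule 3.

Let $W'$ be the number of edges between neurons. Step 2 gives
$$\mathbf E(|H|+|E'|)\ge\frac{\varrho\,(N+W')}{4k^2}.$$
Since $W\le W'+(d+1)N+d$, some outcome has the required size. ∎

### 4.4 Key step 3: Choosing the set $A$ and the tree

Placing a neuron in $A$ makes its outgoing edges useful, but it discards everything computed in its subtree. We do so only when the gain outweighs the loss.

**Lemma 7.** *In the setting of Lemma 6 there are $T$ and $A$ as in Lemma 5 such that $T$ contains $\Pi_v$ for every $v\in H\cap T$, and*
$$\sum_{v\in H\cap T}\max\{1,a(v)\}\ge c\,(|H|+|E'|)/\Lambda .$$

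**Proof of Lemma 7.** *Step 1: A spanning tree.* Let $b(u)$ be the number of usable edges of $E'$ leaving $u$. These numbers are at most $N$ and sum to at least $|E'|-2d|H|$. Hence there is a power of two $b\ge1$ for which $U=\{u:b\le b(u)<2b\}$ satisfies
$$|E'|\le2d|H|+\Lambda\sum_{u\in U}b(u).\tag{7}$$
The set $U$ avoids all paths $\Pi_v$, $v\in H$, and in particular it avoids $B$.

Choose a maximal collection of disjoint pairs in $U$ such that both members of each pair have a usable edge to a common node of $H$. Make this node the parent of both. By maximality, the unpaired elements of $U$ satisfy $\sum b(u)\le|H|$.

On each path $\Pi_v$, make every node after the first the parent of the preceding one. Give each remaining neuron $u$ the parent $\pi(u)$. This defines a tree $T_0$ of usable edges that contains all neurons and all the paths. The choice $T=T_0$, $A=\emptyset$ gives the value $|H|$ for the sum in the lemma.

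*Step 2: Cutting light subtrees.* We now construct a second choice. Go through the non-input nodes $w$ in order and put
$$\omega(w)=a(w)\mathbf 1_{\{w\in H\}}+\sum_{u\notin A,\ u\text{ child of }w\text{ in }T_0}\omega(u).$$
Place $w$ in $A$ if $w\in U$ and $\omega(w)\le b/2$. This is well defined, since $\omega(w)$ depends only on decisions about earlier nodes. Let $T$ consist of the nodes whose path to $o$ in $T_0$ avoids $A$. Then $T$ contains $\Pi_v$ whenever it contains $v\in H$, and
$$\omega(o)=\sum_{v\in H\cap T}a(v).$$

Put $\Omega=\sum_{v\in H}a(v)$. Each element of $A$ has at least $b$ edges into $H$, so $\Omega\ge b|A|$. Moreover,
$$\Omega=\omega(o)+\sum_{u\in A}\omega(u)\le\omega(o)+b|A|/2.$$
It follows that $\Omega\le2\omega(o)$.

*Step 3: Counting the pairs.* At most $|A|\le\Omega/b$ pairs meet $A$. Each other pair consists of two siblings with $\omega>b/2$. A node with $\omega>b/2$ is not in $A$, so its parent also has $\omega>b/2$. These nodes therefore form a subtree. Its leaves collect disjoint parts of $\Omega$, so there are at most $2\Omega/b$ of them. A tree has at least as many leaves as disjoint pairs of siblings. Altogether there are at most $3\Omega/b$ pairs, and thus
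$$\sum_{u\in U}b(u)\le|H|+4b\cdot\frac{3\Omega}b\le|H|+24\,\omega(o).$$
By (7), we have $|H|+|E'|\le c\,\Lambda\max\{|H|,\omega(o)\}$. The better of the two choices proves the lemma. ∎

### 4.5 Key step 4: From polynomials to smooth functions

**Proof of Theorem 1.** Lemmas 6 and 7 and inequality (4) give
$$\sum_{v\in H\cap T}n_v^d\ge c\,W/\Lambda^2.$$
Since $1\le n_v\le N$, a dyadic decomposition yields an $M\in\mathbb N$ such that $H'=\{v\in H\cap T:n_v\ge M\}$ satisfies $|H'|M^d\ge cW/\Lambda^3$.

Form a tree $T'$ from $o$ and the end points of the paths $\Pi_v$, $v\in H'$. The parent of an end point is the next node of $T'$ on its way to $o$ in $T$. Let all other nodes of $T$ be linear with $\gamma_u=1$, and add polynomials only at the nodes $v\in H'$. The paths are disjoint, so the polynomial added at $v$ arrives unchanged in the argument of the end point of $\Pi_v$. In this way the tree networks on $T$ realize the tree networks on $T'$ with degree bound $M$ at every non-root node; a polynomial at the root is added at $o$ itself. By Lemmas 4 b) and 5, $G$ attains $\mathcal P_n$ for some $n$ with
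$$(n+1)^d\ge c\,W/\log^3W.$$
This proves the assertion about polynomials.

By Jackson's theorem [17], there are bounded linear operators $V_n:C(Q)\to\mathcal P_n$ with $\|f-V_nf\|_{\infty,Q}\le c(n+1)^{-p}$ for $f\in\mathcal C_p$. De la Vallée Poussin means of the Chebyshev expansion are an example. Take for $\Xi$ the closure of $V_n(\mathcal C_p)$, which is compact. The function $(\xi,x)\mapsto\xi(x)$ is attained with weights that are continuous in $\xi$. Composing with $V_n$ shows that, for any topology,
$$G\text{ attains }\mathcal P_n\quad\Longrightarrow\quad E(G)\le c(n+1)^{-p}.\tag{8}$$
This gives the upper bound.

For the lower bound we recall the argument of [4]. There are $m^d$ bump functions with disjoint supports in $Q$ and height $cm^{-p}$ whose combinations with coefficients in $[-1,1]$ all lie in $\mathcal C_p$. Take the least $m$ with $m^d>2W+1$. For any continuous $\Theta$, the Borsuk–Ulam theorem gives a combination $f$ of norm $cm^{-p}$ with $\Theta(f)=\Theta(-f)$. One of $f$ and $-f$ is then approximated with error at least $cm^{-p}$. ∎

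## References

[1] B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47 (2019).

[2] H. Bölcskei, P. Grohs, G. Kutyniok and P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.* 1 (2019).

[3] T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks* 143 (2021).

[4] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63 (1989).

[5] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[6] J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR* (2019).

[7] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT* (2020).

[8] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49 (2021).

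[9] S. Langer. Approximating smooth functions by deep neural networks with sigmoid activation function. *J. Multivariate Anal.* 182 (2021). arXiv:2010.04596.

[10] S.-Y. R. Li, R. W. Yeung and N. Cai. Linear network coding. *IEEE Trans. Inform. Theory* 49 (2003).

[11] Y. Liu, Z. Wang, L. Wu and S. Zhang. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.

[12] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738.

[13] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.

[14] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8 (1996).

[15] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

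[16] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2 (1973).

[17] A. F. Timan. *Theory of Approximation of Functions of a Real Variable.* Pergamon, 1963.

[18] R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.

[19] G. N. Watson. *A Treatise on the Theory of Bessel Functions.* 2nd ed., Cambridge University Press, 1944.

[20] D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS* (2020).

[21] S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *J. Mach. Learn. Res.* 25 (2024).

## Supplement

**Lemma 8.** *Let $A$ and $B$ be disjoint sets of neurons. Suppose that every neuron in $A\cup B$ has $d$ predecessors that are inputs or lie in $A$. Suppose also that every neuron in $B$ has a path to $o$ whose inner nodes avoid $A\cup B$. Then $G$ attains $\mathcal P_n$ for some $n$ with*
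$$(n+1)^d\ge c\sum_{v\in B}\max\{1,a(v)\}.$$

**Proof of Lemma 8.** Number $A$ topologically and give its $j$-th element the amplitude $\tau^{R^{|A|-j}}$, where $R=N+2$. By (G1) and induction, the neurons of $A$ can be made to satisfy the second line of (5). By (G1) and Lemma 2, each $v\in B$ can then form any element of $\mathcal P_{n_v}$ with error $O(\tau)$.

Let $C$ be the set of inner nodes of the paths. Each node in $B\cup C$ selects one successor in $C\cup\{o\}$, and the nodes of $C$ add up what they receive. Thus $G$ attains the sums $\sum_{v\in B}\gamma_vy_v$ of the star with leaves $B$. The proof of Lemma 4 a) uses no polynomial at the root, so that lemma and (4) give the assertion. ∎

**Proof of Theorem 2.** By (8) it suffices to attain polynomials of the right degree.

a) At least $W/(d+2)$ edges end in neurons. Let $B$ be a level that receives at least a fraction $1/L$ of them, and let $A$ consist of all lower levels. Each $v\in B$ has at most $a(v)+d$ predecessors, so Lemma 8 gives $(n+1)^d\ge cW/L$.

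b) Take a longest path $v_1\to\dots\to v_L\to v_{L+1}=o$, so that $v_i$ has level $i$ for $i\le L$. Let $\mathcal Z_i$ be the set of functions $Y$ such that, for every $\eta>0$, there are weights for which

* $\|h_u-\ell_u\|_\infty\le\eta$ for all neurons $u$ of level less than $i$, and
* the argument of $v_i$ is within $\eta$ of $Y$.

This set is closed, contains $\mathcal P_1$, and is invariant under scaling and under adding affine functions. Given such weights, the neurons $u\neq v_i$ of level $i$ can compute $\ell_u+O(\eta)$. The node $v_{i+1}$ has $d$ predecessors other than $v_i$, so it can form any affine function with error $O(\eta)$. Choosing $h_{v_i}\approx\ell_{v_i}+tY$, with $t$ small and $\eta$ much smaller, shows that $\mathcal Z_i\subset\mathcal Z_{i+1}$.

Now repeat Step 1 of Lemma 3 with $m=\nu=1$, $\psi=0$, $k\ge2$ and $g=s\,\ell_{v_i}$, where $s$ is a positive continuous function on $\Xi$. Again $\eta$ is chosen after $t$. By (2),
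$$h_{v_i}:=\frac{e^z-1}{ts}=\ell_{v_i}+O(t),$$
so the first requirement in the definition of $\mathcal Z_{i+1}$ is met as well. Since $R_k(g,0)=-(-g)^k/k$, we obtain
$$Y+\mathcal P_{k-1}\subset\mathcal Z_i\quad\Longrightarrow\quad Y\pm s^k\ell_{v_i}^k+\mathcal P_{k-1}\subset\mathcal Z_{i+1}.$$

By (G2), the powers $\ell_{v_i}^k$ of $d_k+1$ consecutive neurons span the forms of degree $k$. They also satisfy a relation $\sum_i\kappa_i\ell_{v_i}^k=0$ with all $\kappa_i\ne0$. By adding a large multiple of this relation, we can write any form of degree $k$ as a combination whose coefficients are nonzero and of constant sign on $\Xi$. So $d_k+1$ neurons raise the attained degree from $k-1$ to $k$, and $G$ attains $\mathcal P_n$ with $(n+1)^d\ge cL$. The second bound follows from a), because $\max\{L,W/L\}\ge\sqrt W$.

c) In layer $l$, reserve one neuron for the paths to $o$, place $\lceil(k_l-d-1)/2\rceil$ neurons in $B$, and place the others in $A$. Then $A$ contains at least $\max\{d,ck_l\}$ neurons of this layer, and $B$ contains at least $ck_l$ if $k_l\ge d+2$. Lemma 8 gives $(n+1)^d\ge cW_1$, where $W_1$ counts the edges into layers of width at least $d+2$. The remaining edges number at most
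$$(d+1)(d+N)\le(d+1)\big(d+W_1+(d+1)L\big).$$
Hence $\max\{W_1,L\}\ge cW$, and b) completes the proof. ∎

For Theorem 3 we no longer need the parameter $\xi$. We replace Lemma 2 by a version with controlled coefficients.

**Lemma 9.** *Let $Y(t)=t$ or $Y(t)=(\cos t^{(l)},\sin t^{(l)})_{l\le d}$ for $t\in\mathbb R^d$. Let $K>0$, $W\ge2$ and $1\le k\le W$. There are at most $c(k\log W)^d$ real affine functions $z$, with coefficients bounded by $cW$, that have the following property. For each $j\in\mathbb Z^d$ with $\|j\|_\infty\le k$, the function $e^{ij\cdot t}$ is within $W^{-K}$ on $[-\pi,\pi]^d$ of a linear combination of the functions $\sigma'(z(Y(t)))$ with complex coefficients bounded by $cW^d$. Here $c=c(d,K)$.*

**Proof of Lemma 9.** The function $e^{ij\cdot t}$ is an integral of waves $e^{i\omega\cdot Y(t)}$ with $\|\omega\|\le ck$ against a measure of total variation at most $ck^d$. This is trivial for $Y(t)=t$. In the second case we use, in each coordinate, the identity
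$$\int_0^{2\pi}e^{ir\cos(t-s)}e^{irs}\,ds=2\pi i^rJ_r(r)\,e^{irt}\qquad(r\in\mathbb N)$$
or its conjugate, together with the bound $J_r(r)\ge cr^{-1/3}$ for Bessel functions [19, Chapter VIII]. Furthermore,
$$\int_{\mathbb R}\sigma'(u-s)e^{is}\,ds=\frac{\pi}{\sinh\pi}\,e^{iu}.$$
Since $\sigma'$ decays exponentially, $e^{ij\cdot t}$ is, up to $W^{-K}/2$, an integral of total variation at most $cW^d$ over the compact family
$$\phi(t)=\sigma'(\omega\cdot Y(t)-s),\qquad\|\omega\|\le ck,\quad|s|\le cW.$$

These functions are holomorphic and uniformly bounded on a complex neighbourhood of $[-\pi,\pi]^d$ whose radius is of order $1/k$. For any fixed $K'$, their Chebyshev truncations $\tilde\phi$ of a suitable degree $O(k\log W)$ in each variable have error at most $W^{-K'}$. The $\tilde\phi$ span a space of dimension $D\le c(k\log W)^d$.

As in Auerbach's lemma, choose among the $\tilde\phi$ a basis $\tilde\phi_1,\dots,\tilde\phi_D$ whose determinant has maximal absolute value. By Cramer's rule, every $\tilde\phi$ has coordinates in $[-1,1]$ in this basis. So every $\phi$ is within $(D+1)W^{-K'}$ of a combination of $\phi_1,\dots,\phi_D$ with these coordinates as coefficients. Integrating and choosing $K'$ large proves the lemma. ∎

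**Proof of Theorem 3.** Constants may now depend on $L_0$.

*Step 1: Two scales.* Multiply $f$ by a smooth cutoff that equals one on $Q$ and is supported in $(-\pi,\pi)^d$. Jackson's theorem gives a real trigonometric polynomial $F$ with bounded coefficients, degree at most $n$ in each variable, and $\|f-F\|_{\infty,Q}\le cn^{-p}$. Let $n=km\le W$. Each frequency of $F$ can be written as $mj+r$ with $\|j\|_\infty\le k$ and $\|r\|_\infty\le m$. This is a Fourier analogue of the two grids in [8, 9].

Apply the periodic case of Lemma 9 with $t=mx$ and take real parts. This approximates $F$ within $W^{-p}$ by
$$\sum_z\sigma'\big(z(Y(mx))\big)\,F_z(x),$$
where both $z(Y(mx))$ and $F_z$ are real trigonometric polynomials of degree at most $m$ in each variable. Replace each term by $(\sigma(z+\delta F_z)-\sigma(z))/\delta$, where $\delta$ is a sufficiently high power of $1/W$. Then $F$ is within $2W^{-p}$ of a sum
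$$\sum_v\gamma_v\,\sigma(F_v(x))\tag{9}$$
with at most $c(k\log W)^d$ terms. The $F_v$ are again trigonometric polynomials of degree at most $m$ in each variable, and all coefficients are $W^{O(1)}$.

Next use Lemma 9 with $Y(t)=t$, and replace $\sigma'$ by difference quotients. For any fixed $K$ this gives a set $\mathcal D_m$ of at most $c(m\log W)^d$ functions $\sigma(a\cdot x+b)$ whose linear combinations approximate every such $F_v$ within $W^{-K}$. All coefficients are again $W^{O(1)}$. We fix $K$ so large that this changes (9) by at most $W^{-p}$.

*Step 2: Placement in $G$.* Let $\varepsilon\in(0,1)$ be a small constant. Suppose first that some level $i$ has at least $\varepsilon W/\log^{d+2}W$ neurons. We place $\mathcal D_n$ on this level, with $n^d\ge cW/\log^{2d+2}W$, and approximate $F$ directly by a linear combination.

Otherwise at least $W/2$ edges run between neurons. Choosing a pair of levels and a dyadic range of in-degrees, we find levels $i<i'$ and $r$ neurons in level $i'$ that have at least $\Delta$ predecessors each in level $i$, where
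$$r\Delta\ge cW/\log W.$$
Both $r$ and $\Delta$ are less than $\varepsilon W/\log^{d+2}W$, so both exceed $c\varepsilon^{-1}\log^{d+1}W$. For small $\varepsilon$ we can therefore choose $k,m\ge1$ with
$$k^d\ge c\,r/\log^dW,\qquad m^d\ge c\,\Delta/\log^{d+1}W,$$
such that (9) has at most $r$ terms and $3|\mathcal D_m|\log W\le\Delta$. Then $(km)^d\ge cW/\log^{2d+2}W$.

Assign an independent uniform element of $\mathcal D_m$ to each neuron of level $i$. The probability that one of the $r$ neurons fails to see all of $\mathcal D_m$ among its predecessors is at most $r|\mathcal D_m|W^{-3}<1$. For a suitable assignment these neurons can therefore compute the terms of (9) to the required accuracy.

*Step 3: The other neurons.* Let each neuron $u$ below level $i$ compute $\ell_u(x)=\sum_lt_u^{l-1}x^{(l)}$, with distinct $t_u\in\{1,\dots,N\}$. Generalized Vandermonde determinants with distinct positive nodes do not vanish, so (G1) holds. The matrices involved are integral, so every neuron up to level $i$ recovers $x$ with weights $W^{O(1)}$. The neurons above the last level used add up the results along a tree to $o$. All other weights are zero.

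The depth is bounded, so all values and Lipschitz constants in this network are $W^{O(1)}$. We may therefore replace each linear neuron by $4t(\sigma(z/t)-1/2)=z+O(|z|^3/t^2)$, where $t$ is a fixed power of $W$. This proves the upper bound.

*Step 4: Lower bound.* On $\{\|\theta\|_\infty\le W^\kappa\}$ the map $\theta\mapsto f_\theta$ has Lipschitz constant $W^{O(1)}$. Its image is thus covered by $(W^{O(1)}/\eta)^{2W+1}$ balls of radius $\eta\le1$. The bump functions of Section 4.5 give $2^{m^d}$ elements of $\mathcal C_p$ whose mutual distances exceed $4\eta$, where $\eta=cm^{-p}$. If $m^d$ is a sufficiently large multiple of $W\log W$, there are more such elements than balls. One of them then has distance at least $\eta$ from all networks. ∎
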